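\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}

\title{Repeating One Token Rules Out Strongly Distortion-free Watermarks under Key Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model (LM) watermark is strongly distortion-free if any number of its generations have the same joint distribution as unwatermarked ones. Wu et al.\ proved that, under key collisions, such a watermark carries no signal. Their proof reduces to generations with a common key and applies the equality case of Jensen's inequality. We give a simpler proof. Suppose some keys raise the probability of a token. With fixed positive probability every key in a finite supply does so, and a long run of that token is then more likely than the LM allows. This argument needs no convexity and never locates a collision, so it works however the keys are selected. A classical variance identity covers a colliding pair in an infinite supply. We also obtain short proofs of Wu et al.'s distribution bias bounds.
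\end{abstract}

\section{Introduction}

Watermarking lets the provider of a language model recognize its own text by making token sampling depend on secret keys. Distortion-free watermarks \citep{aaronson,christ,kuditipudi,hu} preserve the distribution of one response on average over the keys. Several responses that reuse a key, however, can be correlated.

\citet{wu} showed that this cannot be repaired by a better sampling rule. By their main theorem (Theorem 4.10 there), a watermark under key collisions is strongly distortion-free exactly when its keys leave every token distribution unchanged. Their argument first uses the finite key volume to find coinciding keys, and then treats the affected generations as sharing one random key. It computes a moment and the mean of a watermarked token probability, and concludes from the equality case of Jensen's inequality that this probability is constant.

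We go directly from the finite key volume to the conclusion. Suppose there are $m$ keys, and each independently has a chance $c>0$ of raising the probability of a token $t$ from $P(t)$ to at least $q>P(t)$. With probability $c^m$ all of them do, and then it does not matter which key is used when. If $N_0$ generations all begin with $t$ as often as they would without a watermark, then
\[
P(t)^{N_0}\ \ge\ c^m q^{N_0}.
\]
This is false for large $N_0$.

The paper contributes the following.
\begin{itemize}
\item We prove the non-existence theorem in both directions (Theorem~\ref{thm:main}). The inequality above handles all key samplers of \citet{wu} at once, including the fixed key set, for which their reduction to a common key needs a further argument.
\item The same inequality shows that the key volume must grow linearly with the number of undistorted generations, even for adaptive samplers (Corollary~\ref{cor:volume}).
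\item We derive their bounds on distribution bias from two exact formulas (Theorems~\ref{thm:bias} and~\ref{thm:beta}). These are not used in the main proof.
\end{itemize}

\section{Related Work}

\textbf{Distortion-free watermarks.} The sampling rules we discuss are Gumbel-reparametrization \citep{aaronson}, inverse-sampling \citep{christ,kuditipudi,hu}, permute-reweight \citep{hu}, and the beta rule \citep{wu}. Pairing a permutation with its reverse, as we do in the appendix, is an established way to prove that a rule is distortion-free \citep{hu,dipmark,wu}.

\textbf{Key collisions.} The closest work is \citet{wu}, whose theorem and terminology we use. \citet{christ} had already shown that watermarks cannot be statistically undetectable; see also \citet[Section 3.1.3]{sok}. More recently, \citet[Theorem 2]{solo} computed how much key reuse raises the chance that two responses agree under Gumbel-max sampling, including for random key pools. \citet{salt} measured the effect of key reuse on uncertainty quantification.

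\textbf{Moments of mixtures.} For two generations, the Jensen step of \citet{wu} becomes the classical fact that two tosses of a coin with random bias are independent only if the bias has variance zero; see \citet{koolen} for this two-toss setting. This is the simplest earlier argument we know, and we reuse it for colliding pairs. Bounding a high moment by the contribution of one event is also standard: it is how one proves that $L^p$ norms tend to the supremum norm. Our step is to apply it to the event that all keys favor the same token. We have not seen the theorem proved in this way.

\section{Preliminary}

\textbf{Notations.} Let $V$ be a finite vocabulary with $|V|\ge2$, and let $\cP$ be the set of distributions on $V$. An LM $P_M$ assigns a next-token distribution to each prefix, and $P_M(\bm x)$ is the resulting probability of a text $\bm x$. The prompt is fixed. We write $z_+=\max\{z,0\}$, and all maps are measurable.

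\textbf{Watermark generator.} A \emph{pseudo-random distribution adjustment rule} (PDA-rule) $F$ maps $P\in\cP$ and a key $k$ to a distribution $F(P|k)\in\cP$, from which the next token is drawn. The key is random, and $F$ is \emph{distortion-free} if $\E_k[F(P|k)]=P$ for every $P$.

\textbf{Watermark key.} The secret key determines a finite or countable \emph{table} $(k_a)$ of watermark keys, indexed for instance by $n$-grams or positions. Its entries are modeled as independent copies of $k$, as in \citet[Appendix C.2]{wu}. At each step a \emph{sampler} selects an entry. Its choice may depend on the table, on all text generated so far, and on coins independent of the table. After the first step of a generation it may also skip the watermark. Once the table, coins and texts are given, the keys $\bm k^{(i)}$ of generation $i$ are determined. We write $P_W(\bm x^{(i)}|\bm k^{(i)})$ for the product of the resulting token probabilities.

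\begin{definition}[Strongly distortion-free watermark]
A watermark with a distortion-free PDA-rule is strongly distortion-free if, for every LM, all $n,N_0\ge1$ and all $\bm x^{(1)},\dots,\bm x^{(N_0)}\in V^n$,
\begin{equation}\label{eq:strong}
\prod_{i=1}^{N_0}P_M(\bm x^{(i)})=\E\Big[\prod_{i=1}^{N_0}P_W(\bm x^{(i)}|\bm k^{(i)})\Big].
\end{equation}
\end{definition}

\begin{definition}[Expected total variation]
The distribution bias of $F$ at $P$ is
\begin{equation}\label{eq:D}
\D(P,F):=1-\E_k\sum_{t\in V}\min\{P(t),F(P|k)(t)\}
=\E_k\sum_{t\in V}\big(F(P|k)(t)-P(t)\big)_+ .
\end{equation}
\end{definition}

Both distributions sum to one, so $\D(P,F)=0$ if and only if $F(P|k)=P$ almost surely.

\citet{wu} describe key collisions informally. In their setting collisions are forced by a finite key volume, while their proof starts from generations that share a key. We allow either hypothesis.

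\begin{definition}[Key collisions]\label{def:collision}
A watermark is under key collisions if, for each LM, at least one of the following holds.
\begin{itemize}
\item[(a)] \textbf{Finite key volume.} Every generation takes its first key from a fixed set of $m<\infty$ entries.
\item[(b)] \textbf{Colliding pair.} For some $i<j$, the indices of the first keys of generations $i$ and $j$ depend only on the sampler's coins, and are equal with probability $\rho>0$.
\end{itemize}
\end{definition}

All samplers in \citet{wu} satisfy (a): $m=1$ for $n$-gram hashing and position hashing, and $m=n_0$ for a fixed key set of size $n_0$. Using finitely many secret keys keeps $m$ finite. The common key in their proof is case (b) with $\rho=1$. When $m=1$ or $\rho=1$, our proof does not use independence of the entries.

\section{Key Collisions Leave No Room for a Signal}

The main proof is given here in full. The remaining theorems are proved in Appendix~\ref{app}.

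\subsection{Non-Existence of Strongly Distortion-Free Watermarks}

\begin{theorem}[{\citealp[Theorem 4.10]{wu}}]\label{thm:main}
Consider a watermark under key collisions whose PDA-rule $F$ is distortion-free. It is strongly distortion-free exactly when $\D(P,F)=0$ for every $P\in\cP$.
\end{theorem}

\begin{proof}
\textbf{Part 1.} Suppose that \eqref{eq:strong} holds but $\D(P,F)>0$. By \eqref{eq:D}, there are a token $t$ and a number $q>P(t)$ such that $Q(k):=F(P|k)(t)$ is at least $q$ with probability $c>0$. Take an LM whose first token has distribution $P$, and let $n=1$.

Under (a), all $m$ entries satisfy $Q\ge q$ with probability $c^m$. Taking every text in \eqref{eq:strong} to be $t$ gives
\begin{equation}\label{eq:key}
P(t)^{N_0}=\E\Big[\prod_{i=1}^{N_0}Q(k^{(i)})\Big]\ \ge\ c^m q^{N_0}.
\end{equation}
This is impossible for large $N_0$, because $(P(t)/q)^{N_0}\to0$.

Under (b), generations $i$ and $j$ both output $t$ with probability
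\[
\rho\,\E[Q^2]+(1-\rho)(\E Q)^2=P(t)^2+\rho\,\E\big[(Q-P(t))^2\big]>P(t)^2,
\]
since $\E Q=P(t)$. This also contradicts \eqref{eq:strong}.

\textbf{Part 2.} Suppose that $\D(P,F)=0$ for every $P$. Only finitely many token distributions occur along the texts in \eqref{eq:strong}, and the table is countable. Almost surely, therefore, no entry changes any of these distributions, and the two products in \eqref{eq:strong} are equal.
\end{proof}

\begin{corollary}
Under key collisions, no strongly distortion-free watermark embeds a signal.
\end{corollary}

Indeed, by Part 2 the text has the unwatermarked distribution even given the table and the coins. Every detector thus has equal true and false positive rates against the original LM.

\textbf{Comparison with earlier arguments.} The Jensen argument and its variance form need three things: generations that collide, the distribution of their key given the collision, and the mean $\E Q=P(t)$. The first two take some care. With a fixed key set, two given generations share their first key only with probability $1/n_0$. Hence \eqref{eq:strong} does not directly give the common-key identity used by \citet{wu}, and one must condition on the collision as in case (b). Inequality \eqref{eq:key} needs none of the three, and has no equality case to analyze. It only restricts the expectation of a nonnegative variable to one event.

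\subsection{Consequences for Existing PDA-Rules}

\textbf{Gumbel-reparametrization and inverse-sampling.} The rules $F_{GR}$ and $F_{IS}$ both return a point mass. It lies at token $t$ with probability $P(t)$ over the key, which is all we need to know about them.

\textbf{Permute-reweight.} The key is a uniformly random ordering of $V$. Partition $[0,1]$ into intervals of lengths $P(t)$ in this order. Let $\ell_t$ and $r_t$ be the lengths of the parts of $t$'s interval to the left and right of $1/2$. Then $P(t)=\ell_t+r_t$, and the rule is $F_{PR}(P|k)(t)=2r_t$.

The next result contains Theorem 4.9 of \citet{wu}.

\begin{theorem}\label{thm:bias}
Let $P\in\cP$ and $p=\max_tP(t)$. Then
\[
\D(P,F_{GR})=\D(P,F_{IS})=1-\sum_tP(t)^2,\qquad
\D(P,F_{PR})=\frac12-\E_k\sum_t\min\{\ell_t,r_t\},
\]
and
\[
\frac{1-p}{2}\le\D(P,F_{PR})\le\min\Big\{\frac12,1-p\Big\}\le\D(P,F_{GR}).
\]
\end{theorem}

All three biases are positive when $p<1$, so none of these rules is strongly distortion-free under key collisions. Inequality \eqref{eq:key} also tells us how soon they fail.

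\begin{corollary}\label{cor:volume}
Suppose a watermark uses $F_{GR}$, $F_{IS}$ or $F_{PR}$, and takes all first keys from $m$ fixed entries. If \eqref{eq:strong} holds for a given $N_0$ and every LM, then $m\ge N_0$.
\end{corollary}

To see this, let $P$ be uniform on two tokens and let $t$ be one of them. Each rule gives $t$ probability $q=1$ with chance $c=1/2$, so \eqref{eq:key} reads $2^{-N_0}\ge2^{-m}$. For one-token generations, giving each generation its own entry attains the bound.

\section{Distribution Bias of the Beta-Watermark}

For $0\le\beta\le1/2$, the beta rule of \citet{wu} rescales the left half of $[0,1]$ to mass $\beta$ and the right half to mass $1-\beta$:
\[
F_\beta(P|k)(t)=2\beta\ell_t+2(1-\beta)r_t .
\]
Thus $F_0=F_{PR}$. The bias is exactly linear in $\beta$, and the following result contains their Theorems 5.2 and 5.4.

\begin{theorem}\label{thm:beta}
The rule $F_\beta$ is distortion-free. For $P\in\cP$ and $p=\max_tP(t)$,
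\[
\D(P,F_\beta)=(1-2\beta)\,\D(P,F_{PR})\le\D(P,F_{PR})-\beta(1-p).
\]
The bias is strictly decreasing in $\beta$ if $p<1$, and is zero for all $\beta$ if $p=1$.
\end{theorem}

The last case shows that point masses must be excluded from the strict monotonicity stated by \citet{wu}.

\section{Conclusion}

\textbf{Discussion and Limitations.} The earlier proof of Theorem~\ref{thm:main} is already short, so our gain lies mainly in the steps removed. Inequality \eqref{eq:key} requires a finite key volume and many generations. For a colliding pair in an infinite table we use the classical variance identity, and we claim no improvement on it.

Independence of the entries cannot be dropped when $m\ge2$. Let the table consist of a random ordering and its reverse, and apply $F_{PR}$ with an entry chosen by a fresh fair coin at each step. Given the table and the past, the next token is $t$ with probability $r_t+\ell_t=P(t)$. So \eqref{eq:strong} holds, although $\D(P,F_{PR})>0$ whenever $p<1$.

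With independent entries, the obstruction is that finitely many keys may all favor the same token. No rule for choosing among them can compensate on that event.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:bias}}
\begin{proof}
\textbf{Part 1.} The point mass at $t$ has overlap $P(t)$ with $P$, and is chosen with probability $P(t)$. Hence $\D(P,F_{GR})=\D(P,F_{IS})=1-\sum_tP(t)^2\ge1-p$.

\textbf{Part 2.} We have $(F_{PR}(P|k)(t)-P(t))_+=(r_t-\ell_t)_+=r_t-\min\{\ell_t,r_t\}$ and $\sum_tr_t=1/2$. So \eqref{eq:D} gives $\D(P,F_{PR})=1/2-\E_k[s]$, where $s=\sum_t\min\{\ell_t,r_t\}$.

At most one interval has $1/2$ in its interior, so $s$ has at most one nonzero term and $s\le p/2$. For a most likely token, $\ell_t+r_t=p$ and both terms are at most $1/2$, so both are at least $p-1/2$. Thus $(p-1/2)_+\le s\le p/2$, which gives both bounds.
\end{proof}

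\subsection{Proof of Theorem~\ref{thm:beta}}
\begin{proof}
Subtracting $P(t)=\ell_t+r_t$ from the definition of $F_\beta$ gives
\[
F_\beta(P|k)(t)-P(t)=(1-2\beta)(r_t-\ell_t).
\]
Reversing the ordering preserves its distribution and swaps $\ell_t$ with $r_t$. The right side therefore has mean zero, so $F_\beta$ is distortion-free. Taking positive parts and applying \eqref{eq:D} gives $\D(P,F_\beta)=(1-2\beta)\D(P,F_{PR})$. The other claims follow from $(1-p)/2\le\D(P,F_{PR})\le1-p$, proved in Theorem~\ref{thm:bias}.
\end{proof}

\end{document}
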